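# Near-Optimal Control of Constrained Linear Systems with a Number of Gains Independent of the System Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** State and input constraints make the optimal policy of a linear quadratic regulator nonlinear, and safe approximate dynamic programming copes by switching among linear gains. This paper bounds the number of gains that are needed. Consider a stabilizable discrete-time system with $n$ states and a positive definite quadratic cost. Let the constraint set be compact and convex, with ratio $\chi$ between its outer and inner radii about the origin in the cost norm. We construct a static feedback that uses at most $(2\chi/\varepsilon)^{O(n^8)}$ linear gains on a uniform grid. From every state in $(1-\varepsilon)$ times the maximal control invariant set, it satisfies the constraints for all time and attains the constrained optimal cost within a factor $1+\varepsilon$. The gains are computed from the model, but the bound does not depend on the system matrices, the number of inputs, or the number of constraints. Examples show that $\varepsilon^{-\Omega(n)}$ gains can be necessary when the number of inputs is unrestricted, and that the number of switches admits no such bound.

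## 1 Introduction

Every approximate dynamic programming (ADP) method starts by selecting a class of policies, usually before the plant is known. For the unconstrained linear quadratic regulator (LQR), one linear gain is enough. With polytopic state and input constraints, the finite-horizon optimal policy is piecewise affine [2], and its number of pieces can grow rapidly with the horizon [3]. The horizon that is required depends on the plant, and it is unbounded even in a fixed dimension.

Two families of methods avoid the exact solution. The first switches among linear gains certified by invariant ellipsoids [4, 5]. Chakrabarty, Quirynen, Danielson and Gao [1] brought this idea to ADP with an unknown state matrix. They observed that constraints may force a controller to keep adapting, because the active constraints change along the trajectory. Their analysis concerns safety and convergence to the LQR gain, and does not compare the incurred cost with the constrained optimum.

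The second family approximates the optimal policy or value function by search trees [6], polytopes [7], neural networks [8, 9], or piecewise quadratic critics [10]. In the guarantees known to us, the required resolution depends on the plant through a horizon, a decay rate, or a Lipschitz constant of the optimal law. Sensitivity estimates for predictive control [11, 12] likewise depend on controllability or stability constants. These results leave open whether one policy size can serve all plants of a given order.

In this paper, we show that it can. The difficulty is that a slow plant accumulates approximation errors over an arbitrarily long time, while the constraints must hold at every instant. Our key observation is that the LQR closed loop has at most $n$ time scales. We pay a bounded price for each time scale, however far apart the scales are.

Our **contributions** concern stabilizable plants with positive definite weights and compact convex constraints containing the origin in their interior. Performance is guaranteed on $(1-\varepsilon)$ times the maximal control invariant set.

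1. We construct a safe, $(1+\varepsilon)$-optimal policy whose Lipschitz constant and tolerance to input errors, in norms supplied by the LQR, are independent of $(A,B)$ (Theorem 1).
2. We deduce that $(2\chi/\varepsilon)^{O(n^8)}$ linear gains on a uniform grid suffice (Theorem 2). With the prior knowledge assumed in [1], the grid and the word length of the gains can be fixed without knowing $A$ (Corollary 1).
3. We show that the number of switches cannot be bounded in this way. We also show that a bound on the number of gains, valid for any number of inputs, must have an exponent at least linear in $n$ (Propositions 1 and 2).

Several ingredients come from earlier work. Designing a policy that tolerates input errors and then approximating it is the strategy of [8]. Comparing successive optimal plans is standard in predictive control [12]. Boyd and Doyle [13] bounded the peak gain of a linear system by its order and its $\mathcal H_\infty$ norm, and Lemma 1 is a pointwise relative of their result. We also use classical rational expansions [14], the Combes–Thomas weighting argument [15], and the pigeonhole bound for Bohr sets [16]. The new estimates are Lemmas 2 and 3.

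Sections 2 and 3 give the notation and the problem. Section 4 constructs the policy, and Section 5 proves its guarantees. Section 6 contains the two lower-bound examples, and Section 7 concludes.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\|\cdot\|$ for the operator norm. Sequence norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Sequences on $\mathbb N=\{0,1,\dots\}$ are extended by zero to negative times, and $*$ denotes convolution. A kernel $(F_k)$ is identified with $F(z)=\sum_kF_kz^k$ and with its convolution operator.

The letter $c$ denotes absolute constants, which may change between occurrences. We write $X\lesssim Y$ if $X\le 2^{cn}Y$.

## 3 Motivation

### 3.1 Problem statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
A trajectory $w_t=(x_t,u_t)$ is *admissible* if $w_t\in\mathcal Z$ for all $t\in\mathbb N$. Its cost is $\sum_t (x_t^\top Qx_t+u_t^\top Ru_t)$.

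**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. The set $\mathcal Z$ is compact and convex, and contains the origin in its interior.

After changing the state and input coordinates and scaling the cost, we may and do assume
$$Q=I,\qquad R=I,\qquad \chi^{-1}\mathbb B\subseteq\mathcal Z\subseteq\mathbb B .$$
The aspect ratio $\chi\ge1$ depends only on the weights and the constraints. For unit boxes and identity weights, $\chi=\sqrt{n+m}$.

Let $\mathcal C$ be the maximal control invariant set, that is, the set of initial states of admissible trajectories. It is convex and contains the origin. Let $V^\star(x)$ be the infimum of the cost over admissible trajectories from $x$.

Fix $\varepsilon\in(0,\tfrac12]$. We call a static feedback *$\varepsilon$-optimal* if, for every $x_0\in(1-\varepsilon)\mathcal C$, its trajectory is admissible and has cost at most $(1+\varepsilon)V^\star(x_0)$.

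Our **objective** is an $\varepsilon$-optimal feedback $u=K_{j(x)}x$ with a simple switching rule $j(\cdot)$, whose number of gains is bounded in terms of $n$, $\chi$ and $\varepsilon$ alone.

### 3.2 Overview of the discrete-time LQR parameterization

Let $P_\infty$ and $K_\infty$ be the unconstrained LQR value matrix and gain. Set
$$H=I+B^\top P_\infty B,\quad \bar A=A+BK_\infty,\quad \bar B=BH^{-1/2},\quad v_t=H^{1/2}(u_t-K_\infty x_t).$$
The matrix $\bar A$ is Schur stable. Every trajectory has the form
$$w=\mathcal Ox_0+Gv,$$
where
$$(\mathcal Ox)_k=\begin{bmatrix}I\\K_\infty\end{bmatrix}\bar A^kx,\qquad G_0=\begin{bmatrix}0\\H^{-1/2}\end{bmatrix},\qquad G_{k+1}=\begin{bmatrix}I\\K_\infty\end{bmatrix}\bar A^k\bar B .$$
Completing the square with the Riccati equation gives
$$\sum_{t<T}|w_t|^2+x_T^\top P_\infty x_T=x_0^\top P_\infty x_0+\sum_{t<T}|v_t|^2. \tag{2}$$
Hence, on $\ell^2(\mathbb N)$,
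$$G^*G=I,\qquad G^*\mathcal O=0,\qquad \|\mathcal Ox\|_2^2=x^\top P_\infty x. \tag{3}$$
We measure a state by the peak of its LQR response:
$$\|x\|_\star:=\|\mathcal Ox\|_\infty\ge|x|.$$

## 4 Constrained Policy Design

### 4.1 A penalized policy

Let $p=10n^2$ and $\psi(s)=\int_0^s\min(r,1)^{p-1}dr$. For a tightening $\theta\in(0,\frac12]$ and a weight $\Lambda\ge1$, define
$$\mathcal Z_\theta=(1-\theta)\mathcal Z,\qquad \Phi(w)=\Lambda\,\psi\big(\operatorname{dist}(w,\mathcal Z_\theta)\big).$$
The function $\Phi$ is convex and satisfies $2\Phi(w)\le\Lambda|w|^2$. Its gradient is Lipschitz with constant $\beta:=p\Lambda$. To see this, let $\Pi$ be the projection onto $\mathcal Z_\theta$. The gradient is the composition of the nonexpansive map $I-\Pi$ with the $\beta$-Lipschitz map $y\mapsto\Lambda\psi'(|y|)y/|y|$.

Consider the unconstrained problem
$$U(x)=\min_{v\in\ell^2}\ \sum_{t\ge0}\big(|w_t|^2+2\Phi(w_t)\big),\qquad w=\mathcal Ox+Gv. \tag{4}$$
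By (3), the objective is strongly convex in $v$. Its unique minimizer is characterized by
$$v=-G^*\big(\nabla\Phi(w_t)\big)_{t\ge0}. \tag{5}$$
We call the minimizing trajectory the *plan* from $x$, and set $\pi(x)=v_0$. By uniqueness, every tail of a plan is the plan from the state it has reached.

If $\|x\|_\star\le1/(2\chi)$, the LQR trajectory incurs no penalty, so $\pi(x)=0$.

### 4.2 Algorithm implementation

**Algorithm 1: Construction of the gain table.**

1. Choose $\theta$, $\Lambda$ and $L$ as in Theorem 1 below.
2. Choose coordinates $\xi=Tx$ and $\gamma\ge1$ such that $|\xi|\le\|x\|_\star\le\gamma|\xi|$ for all $x$.
3. Cover $T\mathcal C$ by cells of a cubic grid with side $h=1/(32\chi\gamma\sqrt n\,L^2)$.
4. To the cell with center $\xi_j=Tx_j$, assign the gain
$$K_j=K_\infty+H^{-1/2}\pi(x_j)\,\frac{\xi_j^\top T}{|\xi_j|^2}, \tag{6}$$
with $K_j=K_\infty$ if $\xi_j=0$.
5. On-line, apply $u=K_jx$ for any cell $j$ that contains $Tx$.

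**Remark 1.** John's theorem [17] states that every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Euclidean norm. Thus step 2 is always possible with $\gamma=\sqrt n$. The on-line work consists of two matrix-vector products and a table lookup.

## 5 Constraint Satisfaction, Stability, and Near-Optimality

Assumption 1 is in force throughout this section.

### 5.1 Time scales of the LQR loop

Let $a_1,\dots,a_n$ be the eigenvalues of $\bar A$, in order of increasing modulus. Define
$$\tau_0=1,\qquad \tau_j=\frac{2}{1-|a_j|},\qquad b_j(z)=\frac{z-\bar a_j}{1-a_jz},\qquad \Theta_j=b_1\cdots b_j .$$
We set $\Theta_0=1$ and $\Theta=\Theta_n$. The function $\Theta$ has real coefficients and modulus one on the unit circle. By convention, $\arg 0=0$.

**Lemma 1.** *Each $F\in\{G,\Theta\}$ is a sum $\sum_{j=0}^nF^{(j)}$ of real causal kernels such that, with $\Gamma=2^{cn}$,*
$$\|F^{(j)}_k\|\le\Gamma\tau_j^{-1}e^{-k/\tau_j}, \tag{7}$$
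$$\sum_{k\in\mathbb Z}\|F^{(j)}_{k+\sigma}-F^{(j)}_k\|\lesssim\frac{\sigma}{\tau_j}+|e^{i\sigma\arg a_j}-1|\qquad(j\ge1,\ \sigma\in\mathbb N). \tag{8}$$
*For each $x$, there is a sequence $y$ supported on negative times with*
$$\mathcal Ox=\Theta*y,\qquad \|y\|_2^2=x^\top P_\infty x,\qquad\|y\|_\infty\lesssim\|x\|_\star. \tag{9}$$
*Every bounded trajectory satisfies*
$$\|v\|_\infty+\|x_0\|_\star\lesssim\|w\|_\infty. \tag{10}$$

*Proof.* The function $F$ is a polynomial of degree at most $n$ divided by $\prod_j(1-a_jz)$, and $\|F(z)\|\le1$ on the unit disc.

Subtract $F(\bar a_1)$ and divide by $b_1$. This removes the first factor of the denominator, lowers the degree bound by one, and at most doubles the supremum norm. Repeating with $b_2,\dots,b_n$ gives
$$F=\sum_{j=0}^nC_j\Theta_j,\qquad \|C_j\|\le2^j.$$
Put $f_j(z)=(1-|a_j|^2)/(1-a_jz)$. Since $b_j=-\bar a_j+zf_j$, we obtain
$$F=F_0+\sum_{j=1}^nC_j'\,z\,\Theta_{j-1}f_j,\qquad\|C_j'\|\le2^{n+1}.$$
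Let $F^{(0)}$ be the constant term. For $j\ge1$, let $F^{(j)}$ be the real part of the coefficient sequence of the $j$-th summand.

The $k$-th coefficient of $f_j$ has modulus at most $4\tau_j^{-1}e^{-2k/\tau_j}$. For $i<j$, the $\ell^1$ norm of $b_i$ with weight $e^{k/\tau_j}$ is therefore at most $1+4e^{1/2}(\tau_i+1)/\tau_i<11$. This weighted norm is submultiplicative, and (7) follows.

Shifting the coefficients of $f_j$ by $\sigma$ changes them by at most $4\sigma/\tau_j+2|a_j^\sigma-1|$ in $\ell^1$. Moreover,
$$|a_j^\sigma-1|\le2\sigma/\tau_j+|e^{i\sigma\arg a_j}-1|.$$
Convolving with $C'_jz\Theta_{j-1}$ proves (8).

The generating function of $\mathcal Ox$ is $q(z)/\prod_j(1-a_jz)$ with $\deg q<n$. Its quotient by $\Theta$ is $q(z)/\prod_j(z-\bar a_j)$, whose expansion on the unit circle contains only negative powers. Let $y$ be this coefficient sequence. Then (9) follows from (3), $|\Theta|=1$, $1/\Theta(z)=\Theta(1/z)$ and $\|\Theta\|_1\lesssim1$.

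Finally, $G$ is summable, so $G^*G=I$ also holds on bounded sequences. Thus $v=G^*w$ and $\mathcal Ox_0=w-Gv$. Together with $\|G\|_1\lesssim 1$, this gives (10). ∎

From now on, let
$$g_k=\Gamma\sum_{j=0}^n\tau_j^{-1}e^{-k/\tau_j}\qquad (k\ge0).$$
This sequence is decreasing, dominates $G$ and $\Theta$, and satisfies $\|g\|_1\lesssim1$.

### 5.2 A penalty weight that works for every plant

A penalty controls a sum of violations, and the total cost of a slow plant can be arbitrarily large. Nevertheless, one weight controls every individual violation for all plants.

**Lemma 2.** *For $\eta\in(0,1]$ there is $\Lambda(\eta)\le(2^{n^2}/\eta)^{cn^2}$, depending only on $n$ and $\eta$, with the following property. If $\Lambda=\Lambda(\eta)$ and $x\in(1-\theta)\mathcal C$, then the plan from $x$ satisfies $\operatorname{dist}(w_t,\mathcal Z_\theta)\le\eta$ for all $t$.*

*Proof.* It suffices to prove the claim with $\psi(s)$ replaced by $s^p/p$. The two functions have the same derivative on $[0,1]$, so the resulting minimizer then also satisfies (5).

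Let $\Lambda=\zeta^{-p}$, with $\zeta\in(0,\frac12]$ to be chosen. Let $(w,v)$ be the minimizer, and put
$$\delta_t=\operatorname{dist}(w_t,\mathcal Z_\theta),\qquad \mu_t=\delta_t^{p-2}(w_t-\Pi w_t),\qquad M=1+\max_t\delta_t .$$
Since $w_t\to0$, only finitely many $\delta_t$ are nonzero. We have $\|w\|_\infty\le M$, so $\|v\|_\infty+\|x\|_\star\lesssim M$ by (10). Optimality and convexity of the distance give
$$v=-\Lambda G^*\mu,\qquad \mu_t^\top(w_t-w')\ge\delta_t^{p-1}\big(\delta_t-\operatorname{dist}(w',\mathcal Z_\theta)\big)\quad\text{for all }w'. \tag{11}$$

For a positive integer $\ell$, define
$$D(\ell)=\max_{t\ge0}\Big(\frac1\ell\sum_{s=t}^{t+\ell-1}\delta_s^p\Big)^{1/p},\qquad \hat D(\ell)=\max\{D(\ell)/M,\ \zeta\}.$$
Our goal is to bound $D(1)=M-1$. We first establish two estimates:
$$\hat D(\ell)\lesssim\zeta^{-n/p}\hat D(\ell')\quad\text{if }\ell\le\ell'\text{ and no }\tau_j\text{ lies in }(\zeta\ell,\ell'/\zeta); \tag{12}$$
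$$\hat D(\ell)\lesssim\zeta\quad\text{if every }\tau_j\le\zeta\ell. \tag{13}$$

In either situation, call $j$ *fast* if $\tau_j\le\zeta\ell$, and *slow* otherwise. The index $0$ is fast. In (12), every slow index has $\tau_j\ge\ell'/\zeta$. In (13), there are no slow indices. Split $G=G^{\rm f}+G^{\rm s}$ and $\Theta=\Theta^{\rm f}+\Theta^{\rm s}$ accordingly.

Let $I$ be an interval attaining $D(\ell)$, and define the cutoff
$$\varphi_t=\max\{0,\,1-\operatorname{dist}(t,I)/\ell\}\qquad(t\in\mathbb N).$$
Its support $J$ has at most $3\ell$ points. By Hölder's inequality,
$$\sum_{t\in J+k}\delta_t^{p-1}\le3\ell D(\ell)^{p-1}\qquad(k\ge0). \tag{14}$$

*Step 1: a comparison trajectory.* We construct sequences $\tilde w$ and $e$ on $\mathbb N$, with $\|e\|_\infty\lesssim M$, such that
$$\operatorname{dist}(\tilde w_t,\mathcal Z_\theta)\le\alpha,\qquad|w_t-\tilde w_t-(G^{\rm f}e)_t|\lesssim\zeta M\qquad(t\in J). \tag{15}$$
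Here $\alpha=(8/\zeta)^{n/p}D(\ell')$ in situation (12), and $\alpha=0$ in situation (13).

Suppose first that there are no slow indices, or that $J\subset[0,4\ell)$. By hypothesis, there is a trajectory $\tilde w=\mathcal Ox+G\tilde v$ that stays in $\mathcal Z_\theta$. Put $e=v-\tilde v$. Then $\|e\|_\infty\lesssim M$ by (10), and $w-\tilde w=Ge$. On $J$, estimate (7) gives
$$|(G^{\rm s}e)_t|\lesssim M\sum_{j\text{ slow}}\ell/\tau_j\lesssim\zeta M.$$
This proves (15).

Otherwise $J\subset[\ell,\infty)$, and we compare $w$ with an average of its own shifts. Divide the circle into at most $8/\zeta$ arcs of length at most $\zeta$. Among $0,\dots,\ell'-1$, at least $\ell'(\zeta/8)^n$ integers $\sigma$ have their phase vectors $(e^{i\sigma\arg a_j})_{j=1}^n$ in one product of arcs. Subtracting the smallest of them gives a set $\mathcal B\subset\{0,\dots,\ell'-1\}$ with
$$|\mathcal B|\ge\ell'(\zeta/8)^n,\qquad|e^{i\sigma\arg a_j}-1|\le\zeta\quad(\sigma\in\mathcal B,\ 1\le j\le n).$$

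For a two-sided sequence $f$, let $(\mathcal Af)_t=|\mathcal B|^{-1}\sum_{\sigma\in\mathcal B}f_{t+\sigma}$. Set $\tilde w=\mathcal Aw$. Jensen's inequality gives
$$\operatorname{dist}(\tilde w_t,\mathcal Z_\theta)^p\le|\mathcal B|^{-1}\ell'D(\ell')^p\le\alpha^p.$$
With $y$ from (9), we have
$$w-\tilde w=G*(v-\mathcal Av)+\Theta*(y-\mathcal Ay).$$
The slow parts of the right side are $(G^{\rm s}-\mathcal AG^{\rm s})*v$ and $(\Theta^{\rm s}-\mathcal A\Theta^{\rm s})*y$. By (8), they are $\lesssim\zeta M$ at every time.

Let $e$ be the restriction of $v-\mathcal Av$ to $\mathbb N$. The sequence $y-\mathcal Ay$ is supported on negative times. Hence the fast parts differ from $G^{\rm f}e$ only by contributions from negative times. For $t\ge\ell$, these contributions are $\lesssim Me^{-1/\zeta}\le\zeta M$ by (7). This proves (15).

*Step 2: testing optimality.* The first relation in (11) gives
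$$\langle\mu,G(\varphi e)\rangle=-\Lambda^{-1}\langle v,\varphi e\rangle\lesssim\ell M^2\zeta^p.$$
Decompose
$$G(\varphi e)=\varphi\,G^{\rm f}e+\big(G^{\rm f}(\varphi e)-\varphi\,G^{\rm f}e\big)+G^{\rm s}(\varphi e).$$

For the first term, (11), (14) and (15) yield
$$\langle\mu,\varphi\,G^{\rm f}e\rangle\ge\ell D(\ell)^p-3\ell D(\ell)^{p-1}(\alpha+2^{cn}\zeta M).$$

For the second term, use
$$|\varphi_{t-k}-\varphi_t|\le\frac k\ell\big(\mathbf 1_J(t-k)+\mathbf 1_J(t)\big)\quad(0\le k\le t),\qquad \sum_kk\|G_k^{\rm f}\|\lesssim\zeta\ell.$$
By (14), its inner product with $\mu$ has modulus $\lesssim\zeta M\ell D(\ell)^{p-1}$.

For the third term, split time into blocks of length $\ell'$. For every slow $j$ and every $s\ge0$,
$$\sum_t\delta_t^{p-1}\|G^{(j)}_{t-s}\|\lesssim D(\ell')^{p-1}\sum_{i\ge0}\frac{\ell'}{\tau_j}e^{-i\ell'/\tau_j}\le2D(\ell')^{p-1}.$$
Its inner product with $\mu$ therefore has modulus $\lesssim M\ell D(\ell')^{p-1}$.

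Combining these bounds gives
$$D(\ell)^p\lesssim D(\ell)^{p-1}(\alpha+\zeta M)+MD(\ell')^{p-1}+M^2\zeta^p.$$
Considering the largest term on the right, and using $M\ge1$, we obtain
$$D(\ell)/M\lesssim\alpha/M+\zeta+\hat D(\ell')^{1-1/p}.$$
Since $\hat D(\ell')\ge\zeta$, this proves (12). In situation (13), the terms involving $\alpha$ and $\ell'$ are absent, which proves (13).

*Step 3: crossing all scales.* Call a power of two $\ell$ *bad* if $\zeta\tau_j<\ell<\tau_j/\zeta$ for some $j$. There are at most $(n+1)(2\log_2(1/\zeta)+1)$ bad values, and $\ell=1$ is one of them. The remaining powers of two form at most $n$ finite runs and one infinite run.

Start at $\ell=1$ and move upward. Cross each finite run, from its first to its last element, by one use of (12). Make every other move by the trivial bound $\hat D(\ell)\le2^{1/p}\hat D(2\ell)$. On reaching the infinite run, apply (13). The result is
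$$\frac{M-1}{M}\le\hat D(1)\le2^{cn^2}\zeta^{\,1-(n^2+2n+2)/p}\le2^{cn^2}\sqrt\zeta .$$
Choose $\zeta$ so that the right side equals $\eta/2$. Then $M\le2$ and $M-1\le\eta$. The weight $\Lambda=\zeta^{-p}$ has the stated size. ∎

### 5.3 Summable sensitivity of plans

**Lemma 3.** *There is $L_0\le(2^n\beta)^{cn}$, depending only on $n$ and $\beta$, such that*
$$|\pi(x')-\pi(x)|\le L_0\|x'-x\|_\star\quad\text{for all }x,x'.$$
*There is also a nonnegative sequence $\rho$ with $\|\rho\|_1\le L_0$ such that, for all $x$ and $d$, the plans $w$ from $x$ and $w'$ from $x+\bar Bd$ satisfy*
$$|w'_k-w_k|\le\rho_k|d|\qquad(k\ge0).$$

*Proof.* Let $w$ and $w'$ be the plans from $x$ and $x'$. Put $r_t=\nabla\Phi(w'_t)-\nabla\Phi(w_t)$. Since $\Phi$ is convex with a $\beta$-Lipschitz gradient,
$$r_t^\top(w'_t-w_t)\ge|r_t|^2/\beta.$$
Define $W_t=r_tr_t^\top/\big(r_t^\top(w'_t-w_t)\big)$, with $W_t=0$ when $r_t=0$. Then $0\preceq W_t\preceq\beta I$ and $r_t=W_t(w'_t-w_t)$.

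Let $W=\operatorname{diag}(W_t)$ and $S=(I+G^*WG)^{-1}$. Subtracting the two instances of (5) gives
$$v'-v=-SG^*W\mathcal O(x'-x),\qquad w'-w=(I-GSG^*W)\mathcal O(x'-x). \tag{16}$$
We show that $S$ is dominated by a summable convolution kernel that does not depend on $W$. The method is to add one time scale at a time.

Write $G^{\le j}=\sum_{i\le j}G^{(i)}$ and set
$$Y_j=I+(G^{\le j})^*WG^{\le j},\qquad Y_{-1}=I,\qquad S_j=Y_j^{-1},\qquad E_j=Y_j-Y_{j-1}.$$
Each $Y_j$ is self-adjoint and satisfies $Y_j\succeq I$. Also,
$$E_j=(G^{(j)})^*WG^{\le j}+(G^{\le j-1})^*WG^{(j)}.$$
By (7), $\sum_k\|G_k^{\le i}\|e^{k/(2\tau_j)}\lesssim1$ for $i\le j$. Consequently,
$$\|(E_j)_{ts}\|\le\bar\beta\,\tau_j^{-1}e^{-|t-s|/(2\tau_j)},\qquad\bar\beta=2^{cn}\beta. \tag{17}$$

Let $\vartheta=1/(64(n+1)\bar\beta)$. Fix $j$ and a time $s$, and let $\Omega$ be multiplication by $e^{\vartheta|t-s|/\tau_j}$. To justify the following bounds, cap $|t-s|$ in this weight at a finite value and then let the cap increase.

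By (17), the blocks of $\Omega Y_j\Omega^{-1}-Y_j$ at distance $k$ from the diagonal have norm at most
$$\sum_{i\le j}\bar\beta\,\tau_i^{-1}\,\frac{\vartheta k}{\tau_j}\,e^{-k/(4\tau_i)}.$$
Since $\sum_{k\ge0}ke^{-k/a}\le a^2$, this operator has norm at most $32(n+1)\bar\beta\vartheta=\frac12$. Hence $\|\Omega S_j\Omega^{-1}\|\le2$.

Let $f$ be the image under $S_jE_j$ of a unit vector placed at time $s$. The last bound and (17) give $\|\Omega f\|_2\le2\bar\beta\sqrt{5/\tau_j}$. By Cauchy–Schwarz,
$$\sum_te^{\vartheta|t-s|/(2\tau_j)}|f_t|\le2\bar\beta\sqrt{5/\tau_j}\,\sqrt{3\tau_j/\vartheta}\le8\bar\beta/\sqrt\vartheta. \tag{18}$$

For a block operator $X$, define
$$[X]_j=\sup_{s,\ |e|=1}\ \sum_te^{\vartheta|t-s|/(2\tau_j)}|X_{ts}e|.$$
This norm is submultiplicative and nonincreasing in $j$. Estimate (18) says that $[S_jE_j]_j\le8\bar\beta/\sqrt\vartheta$. The identity $S_j=S_{j-1}-S_jE_jS_{j-1}$ now gives, by induction,
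$$[S_j]_j\le \Sigma:=(1+8\bar\beta/\sqrt\vartheta)^{n+1}.$$

Because $S_j$ is self-adjoint, this column bound also controls its rows. Using (17) once more,
$$\|(S_jE_jS_{j-1})_{ts}\|\le\Sigma^2\bar\beta\,\tau_j^{-1}e^{-\vartheta|t-s|/(2\tau_j)}.$$
Summing over $j$ shows that $\|S_{ts}\|\le q_{t-s}$, where $q$ is independent of $W$ and
$$\|q\|_1\le1+5(n+1)\Sigma^2\bar\beta/\vartheta\le(2^n\beta)^{cn}.$$

The first identity in (16) now gives the Lipschitz constant $\beta\|q\|_1\|g\|_1$.

If $x'-x=\bar Bd$, then $|(\mathcal O\bar Bd)_k|=|G_{k+1}d|\le g_k|d|$. Let $\check g_k=g_{-k}$. By the second identity in (16), we may take
$$\rho=g+\beta\,g*q*\check g*g.$$
Both bounds have the required size. ∎

### 5.4 Main results

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon\in(0,\frac12]$. There are $\theta$, $\Lambda$ and $1\le L\le(2\chi/\varepsilon)^{cn^7}$, depending only on $n,\chi,\varepsilon$, such that $\pi$ is $L$-Lipschitz with respect to $\|\cdot\|_\star$ and the following hold. Let $x_0\in(1-\varepsilon)\mathcal C$, and apply*
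$$u_t=K_\infty x_t+H^{-1/2}\big(\pi(x_t)+d_t\big).$$

1. *The constrained optimum satisfies $V^\star(x_0)\le(2\chi/\varepsilon)^{cn^4}\,x_0^\top P_\infty x_0$.*
2. *If $|d_t|\le1/L$ for all $t$, the trajectory is admissible.*
3. *If $|d_t|\le\|x_t\|_\star/L$ for all $t$, its cost is at most $(1+\varepsilon)V^\star(x_0)$.*

*Proof.* (1) Apply Lemma 2 with the auxiliary values $\theta=\varepsilon$ and $\eta=\varepsilon/(2\chi)$. The resulting plan $w^\circ$ from $x_0$ lies in
$$(1-\varepsilon)\mathcal Z+\eta\mathbb B\subseteq(1-\varepsilon/2)\mathcal Z.$$
Comparison with $v=0$ in (4) shows that
$$\|w^\circ\|_2^2\le\kappa\,x_0^\top P_\infty x_0\le\kappa V^\star(x_0),\qquad\kappa:=1+\Lambda\big(\varepsilon/(2\chi)\big)\le(2\chi/\varepsilon)^{cn^4}.$$
This proves the first claim.

We now fix the parameters of the policy:
$$\theta=\frac{\varepsilon^2}{8\kappa},\qquad\eta=\frac{\theta}{2\chi},\qquad\Lambda=\Lambda(\eta).$$
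Then $\beta\le(2\chi/\varepsilon)^{cn^6}$ and $L_0\le(2\chi/\varepsilon)^{cn^7}$. We can therefore choose $L\ge L_0$ of the stated size, independently of the plant, such that
$$\frac{1+L_0}{L}\le\eta,\qquad\frac{(1+\beta)\|g\|_1^2}{L^2}\le\frac\varepsilon4. \tag{19}$$

(2) Let $w^{[t]}$ follow the actual trajectory before time $t$, and the plan from $x_t$ afterward. The trajectories $w^{[t]}$ and $w^{[t+1]}$ agree before time $t$ and differ by $G_0d_t$ at time $t$. From time $t+1$ on, they are plans from states that differ by $\bar Bd_t$.

Since $w_s=w_s^{[s+1]}$, telescoping and Lemma 3 give
$$|w_s-w_s^{[0]}|\le|d_s|+\sum_{t<s}\rho_{s-t-1}|d_t|\le\frac{1+L_0}{L}\le\eta .$$
As $\theta\le\varepsilon$, Lemma 2 applies to $w^{[0]}$. Hence $w_s\in(1-\theta)\mathcal Z+2\eta\mathbb B\subseteq\mathcal Z$.

(3) Take any admissible trajectory from $x_0$ with finite cost. Form its convex combination with $w^\circ$, giving $w^\circ$ the weight $\varepsilon/(4\kappa)$. The combination lies in $\mathcal Z_\theta$ and incurs no penalty. Convexity of the cost yields
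$$U(x_0)\le(1+\varepsilon/4)V^\star(x_0). \tag{20}$$

The objective in (4) has a $2(1+\beta)$-Lipschitz gradient in $v$. Adding $d_t$ to the first entry of its minimizer raises it by at most $(1+\beta)|d_t|^2$. Therefore
$$|w_t|^2+U(x_{t+1})\le U(x_t)+(1+\beta)|d_t|^2.$$
Let $J_T$ be the common value of the two sides of (2). Since $U(x)\ge x^\top P_\infty x$, summation gives
$$J_T\le U(x_0)+\frac{1+\beta}{L^2}\sum_{t<T}\|x_t\|_\star^2. \tag{21}$$

Let $y$ represent $x_0$ as in (9). The LQR response from $x_t$ is
$$(\mathcal Ox_t)_k=\sum_{0\le s<t}G_{t+k-s}v_s+\sum_{s<0}\Theta_{t+k-s}y_s .$$
Since $g$ is decreasing, $\|x_t\|_\star\le\sum_{s<t}g_{t-s}(|v_s|+|y_s|)$. The supports of $v$ and $y$ are disjoint, so Young's inequality and (9) give
$$\sum_{t<T}\|x_t\|_\star^2\le\|g\|_1^2J_T.$$
Combining this with (19)–(21), we obtain
$$J_T\le\frac{1+\varepsilon/4}{1-\varepsilon/4}V^\star(x_0)\le(1+\varepsilon)V^\star(x_0).$$
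Letting $T\to\infty$ finishes the proof. ∎

**Theorem 2.** *Suppose Assumption 1 holds and $\varepsilon\in(0,\frac12]$. With $\gamma=\sqrt n$, Algorithm 1 uses at most*
$$(2\chi/\varepsilon)^{cn^8}$$
*cells and gains, where $c$ is an absolute constant. The resulting feedback is $\varepsilon$-optimal. It makes the origin asymptotically stable and attracts all of $(1-\varepsilon)\mathcal C$. The same conclusions hold for a continuous piecewise affine feedback on at most this many simplices.*

*Proof.* By (10), every $x\in\mathcal C$ satisfies $|Tx|\le\|x\|_\star\lesssim1$. The grid therefore needs at most
$$(2^{cn}\chi\gamma L^2)^n \tag{22}$$
cells, which is of the stated size.

Each cell has diameter at most $h'=1/(32\chi L^2)$ in the norm $\|\cdot\|_\star$. On cell $j$, the gain (6) corresponds to the error
$$d(x)=\pi(x_j)\frac{\xi_j^\top\xi}{|\xi_j|^2}-\pi(x).$$
If $\|x_j\|_\star\le1/(4\chi)$, then $\pi$ vanishes on the whole cell, and $d=0$.

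Otherwise, $\|x\|_\star\ge1/(8\chi)$ on the cell. Using $|\pi(x_j)|\le L\gamma|\xi_j|$, we get
$$|d(x)|\le Lh'+L\gamma|\xi-\xi_j|\le2Lh'=\frac1{16\chi L}.$$
In both cases,
$$|d(x)|\le\frac{\min\{1,\|x\|_\star\}}{2L}. \tag{23}$$

For the analysis, set $d=0$ outside $\mathcal C$. Theorem 1 shows that the trajectory from any $x_0\in(1-\varepsilon)\mathcal C$ is admissible and has the required cost. An admissible trajectory never leaves $\mathcal C$, so this extension is never used.

Finite cost implies $x_t\to0$. The bound $|x_t|^2\le(1+\varepsilon)\kappa\,x_0^\top P_\infty x_0$ gives Lyapunov stability, because $\mathcal C$ contains the neighborhood $\{\|x\|_\star\le1/\chi\}$ of the origin.

For the continuous version, use the standard subdivision of each cube into $n!$ simplices and interpolate $\pi$ at the vertices. The error is zero on the cells with $\|x_j\|_\star\le1/(4\chi)$ and at most $Lh'$ elsewhere. Thus (23) holds again. The factor $n!$ is absorbed into the bound. ∎

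The coordinates $T$ above depend on the plant. In [1], the designer knows $B$ and a constraint admissible invariant ellipsoid, which necessarily lies in $\mathcal C$. That knowledge supplies the number $\nu$ in the next result.

**Corollary 1.** *In addition to the hypotheses of Theorem 2, suppose that $\|B\|\le\nu$ and $\nu^{-1}\mathbb B\subseteq\mathcal C$ in the normalized coordinates, where $\nu\ge1$. Then there is an $\varepsilon$-optimal gain table on a cubic grid with at most $\nu^n(2\chi/\varepsilon)^{cn^8}$ cells, whose entries are fixed-point numbers with*
$$O\big(n^7\log(2\chi/\varepsilon)+\log(\nu m)\big)$$
*bits. The grid and the number format depend only on $n,m,\chi,\nu,\varepsilon$.*

*Proof.* By (10), $|x|\le\|x\|_\star\lesssim\nu|x|$. We may therefore run Algorithm 1 with $T=I$ and $\gamma=2^{cn}\nu$, on a grid covering $[-1,1]^n\supseteq\mathcal C$. The count follows from (22). Since $H\succeq I$ and $|K_\infty x|\le\|x\|_\star$, the gains satisfy $\|K_j\|\lesssim\nu L$.

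Apply (10) to the trajectory that starts at zero, uses an input $u$ once, and then follows the LQR. This gives
$$|H^{1/2}u|\lesssim\max\{|u|,\|Bu\|_\star\}\lesssim\nu^2|u|.$$
Rounding all gain entries with resolution $(2^{cn}\nu^2L\sqrt m)^{-1}$ thus adds at most $|x|/(2L)$ to the error (23). On $\mathcal C$ we have $|x|\le\min\{1,\|x\|_\star\}$, so Theorem 1 still applies. ∎

Thus a finite list of policies, written down before $A$ is known, contains a safe and near-optimal policy for every stabilizable plant consistent with the prior knowledge.

**Remark 2.** If only safety and stability are required, the weights can be chosen freely. For $\mathcal Z=\mathbb X\times\mathbb U$ with origin-symmetric convex bodies $\mathbb X$ and $\mathbb U$, John's theorem provides weights with $\chi\le\sqrt{n+m}$. The number of gains then depends only on $n$, $m$ and $\varepsilon$.

## 6 Examples

### 6.1 A system with two states and one input

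The first example confirms the expectation in [1] that constraints can force continual changes of gain. The constraints and weights are fixed, so Theorem 2 gives one table size for the entire family.

**Proposition 1.** *Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{i\pi/3}$, and consider the controllable plant*
$$x_{t+1}=\omega\big((1+s)x_t+su_t\big),\qquad|\operatorname{Re}x_t|,\ |\operatorname{Im}x_t|,\ |u_t|\le1,$$
*with real input. For every sufficiently small $s>0$, there is $x_0\in0.9\,\mathcal C$ from which every admissible schedule $u_t=K_tx_t$, with $K_t\in\mathbb R^{1\times2}$, changes its gain more than $1/(10s)$ times.*

*Proof.* Put $y_t=\omega^{-t}x_t$. For $t=3k$ and bounded states and inputs,
$$y_{t+3}=(1+3s)y_t+(-1)^ks\big(u_t+\omega^{-1}u_{t+1}+\omega^{-2}u_{t+2}\big)+O(s^2).$$
With the inputs $(-1)^{k+1}(1,1,-1)$, the exact three-step map is independent of $k$ and has a fixed point $y^*=\frac23+O(s)$. Its trajectory is admissible, so $y^*\in\mathcal C$. Take $x_0=0.9y^*$.

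Along any admissible trajectory from $x_0$, let $r_k=\operatorname{Re}y_{3k}$. Then $r_0\ge0.59$ and
$$r_{k+1}\ge(1+3s)r_k-s\,\big|u_t+\tfrac12(u_{t+1}-u_{t+2})\big|-O(s^2).$$
Suppose $r_k\ge0.55$. The absolute value is at most $2$, so $r_{k+1}\ge r_k-0.4s$.

Suppose also that one gain $K$ is used throughout this block. The vectors $x_t$ and $x_{t+1}$ have length at least $\frac12$ and make an angle $\pi/3+O(s)$. The input constraint then forces $\|K\|=O(1)$.

Since $\omega^2-\omega+1=0$, we have $x_{t+1}-x_{t+2}=x_t+O(s)$. Hence $u_{t+1}-u_{t+2}=u_t+O(s)$. The absolute value is now at most $\frac32+O(s)$, and $r_{k+1}\ge r_k+0.1s$.

If there are at most $1/(10s)$ switches, induction shows that $r_k$ never falls below $0.55$. It then tends to infinity, which contradicts the state constraint. ∎

### 6.2 A higher-dimensional system

The second example shows that the form of the bound in Theorem 2 is correct, up to the polynomial in the exponent.

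**Proposition 2.** *For $n\ge2$ and $0<\varepsilon\le1/16$, there is a problem satisfying Assumption 1, with polytopic constraints, $\chi\le6$, and a number of inputs depending on $n$ and $\varepsilon$, with the following property. Every feedback that is admissible on $(1-\varepsilon)\mathcal C$ and selects among affine laws uses at least*
$$\frac{(16\varepsilon)^{-(n-1)/2}}{2n}$$
*distinct laws, whatever its switching rule.*

*Proof.* Choose a maximal set of unit vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$ with pairwise distances at least $4\sqrt\varepsilon$. Then $\xi_i^\top\xi_j\le1-8\varepsilon$ for $i\ne j$. The caps of chordal radius $4\sqrt\varepsilon$ about these vectors cover the sphere. Each has normalized measure at most $(4\sqrt\varepsilon)^{n-1}$, so $m\ge(16\varepsilon)^{-(n-1)/2}$.

Let $A=0$, $B=0$, $Q=I$ and $R=I$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define $\mathcal Z$ as the convex hull of the points $(\xi_i,e_i)$ and a polytope lying between $\frac14\mathbb B$ and $\frac12\mathbb B$. Its aspect ratio is at most $4\sqrt2$, and every $\xi_i$ belongs to $\mathcal C$.

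Suppose $((1-\varepsilon)\xi_i,u)\in\mathcal Z$, and let $\lambda$ be the weight of $(\xi_i,e_i)$ in a convex representation of this point. Taking the inner product of the state with $\xi_i$ gives
$$1-\varepsilon\le\lambda+(1-\lambda)(1-8\varepsilon).$$
Thus $1-\lambda\le\frac18$ and $|u-e_i|\le\frac14$.

The values of one affine law lie in a subspace of dimension at most $n+1$. Suppose $k$ of the vectors $e_i$ are within $\frac14$ of this subspace. The trace of its orthogonal projection is then at least $15k/16$, so $k\le\frac{16}{15}(n+1)\le2n$. At least $m/(2n)$ laws are therefore needed. ∎

## 7 Concluding Remarks

For fixed positive definite weights and fixed compact convex constraints around the origin, one gain table size suffices for all stabilizable plants of a given order. The feedback satisfies the constraints exactly. It gives up a factor $1-\varepsilon$ in the domain and a factor $1+\varepsilon$ in cost. Constraints can force arbitrarily many switches, but the gains can be drawn from a library of bounded size.

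The exponent $n^8$ has not been optimized, and the constants are too large to serve as design values. The construction also uses the model and exact state measurements. Corollary 1 identifies a finite policy class that is adequate when $A$ is unknown. Selecting from that class safely and efficiently with noisy data is not addressed here.
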